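# The Price of Heteroskedasticity in Nonparametric Stochastic Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric stochastic frontier methods let the scales of inefficiency and noise be unknown functions of the covariates. We ask what this costs when the target is the frontier, and whether the cost depends on the distributions chosen. Inefficiency belongs to a known scale family with finite moments and nonzero skewness. The frontier has Hölder smoothness $\alpha$ in $p$ variables, while the scale functions and the design density have smoothness $s\le\alpha$ in $D\ge p$ variables. With normal noise and mean inefficiency bounded away from zero, the two classical specifications behave differently. Under half-normal inefficiency the minimax rate is the regression rate $n^{-\alpha/(2\alpha+p)}$, for every $s>0$ and every $D$. Under exponential inefficiency it is polynomially slower once $D/s$ is large. A differential equation for the characteristic function decides which case holds for any given family. When $\alpha\ge2s$ or $D=p$, we find the exact rate for the normal-exponential model, and for every family when the noise is only known to be symmetric. When inefficiency may vanish, we find the exact rate for all $s\le\alpha$, and it no longer depends on the distributions.

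**Key Words:** Stochastic Frontier Analysis, Heteroskedasticity, Modified OLS, Minimax Rates, Higher-Order Orthogonality.

**JEL Classification:** C13, C14, D24

## 1 The Background and the Model

The stochastic frontier model of Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977) combines normal noise with half-normal or exponential inefficiency. Kumbhakar et al. (2007) made the frontier and both scales unknown functions and estimated them by local likelihood. Simar, Van Keilegom and Zelenyuk (2014), henceforth SVZ, showed that three local moments suffice, which extends the modified OLS (MOLS) of Olson et al. (1980) and requires only symmetry of the noise. Parmeter et al. (2024) develop the corresponding inference.

These methods estimate the frontier together with the scale functions, by smoothing in all covariates. Yet the frontier is usually thought of as a smooth function of a few inputs, whereas inefficiency and risk may respond irregularly to many conditions. Must the estimated frontier inherit their roughness and their dimension? One might expect that using moments in place of a likelihood, or the exponential in place of the half-normal, changes only constants in the answer. We show that either choice can change the best possible rate.

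We observe $n$ i.i.d. copies of $(W,Y)$, where $W=(X,Z)\in[0,1]^{p}\times[0,1]^d$, $p\ge1$, $d\ge0$, $D=p+d$, and

$$Y=m(X)-\mu(W)U_0+V. \tag{1.1}$$

The vector $X$ collects all variables that shift the frontier, so $d=0$ is the model without separability. The variable $U_0\ge0$ is independent of $(W,V)$ and has a known law $G$. Throughout, $G$ has all moments finite, $EU_0=1$, and $c_3\ne0$, where $c_j=E(U_0-1)^j$. Thus $\mu$ is the mean inefficiency. We write $v(w)=Var(V|W=w)$, and $f$ for the density of $W$.

Let $H(\beta,L)$ be the Hölder ball of exponent $\beta$ and radius $L$. Fix $0<s\le\alpha$, and fix $L$ large enough in terms of $(G,\alpha,s,p,d)$. For $a\in[0,1]$, let $\mathcal S(a)$ be the class of models (1.1) in which

* $m\in H(\alpha,L)$ and $\mu,v,f\in H(s,L)$;
* $\mu\ge a$, $v\ge1/L$ and $f\ge1/L$;
* $V|W$ is symmetric about zero and $E(V^6|W)\le15L^3$.

Let $\mathcal N(a)$ be the subclass in which $V|W$ is normal.

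The target is $m(x_0)$ at an interior point $x_0$. We call $\delta_n$ a *lower rate* on a class if, for some $\eta>0$ and all large $n$, every estimator satisfies $\sup P(|\widehat m-m(x_0)|\ge\eta\delta_n)\ge1/4$. It is the *minimax rate* if, in addition, some estimator has error $O_p(\delta_n)$ uniformly on the class. Estimators may use $G,\alpha,s,a$ and $L$. Put

$$\rho_n=n^{-\frac1{2+p/\alpha}},\qquad 
\delta_n^+=\rho_n+n^{-\frac2{2+p/\alpha+D/(2s)}},\qquad 
\delta_n^0=n^{-\frac1{6+p/\alpha}}+n^{-\frac2{6+p/\alpha+3D/(2s)}}.$$

Here $\rho_n$ is the rate of an ordinary regression on $X$ (Stone, 1980). We obtain the following minimax rates.

| Noise | Inefficiency | $\mu\ge a>0$ | $\mu\ge0$ |
|---|---|---|---|
| normal | half-normal, truncated normal | $\rho_n$ | $\delta_n^0$ |
| normal | exponential, gamma | $\delta_n^+$ | $\delta_n^0$ |
| unknown symmetric | any $G$ | $\delta_n^+$ | $\delta_n^0$ |

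The entries $\delta_n^+$ are always attainable, and we prove them optimal under the condition

$$\alpha\ge2s\quad\text{or}\quad d=0. \tag{1.2}$$

The other entries do not need (1.2). As an example, take a twice differentiable frontier in one input, and Lipschitz scales that also depend on eight environmental variables. For $a>0$, the rate is $n^{-2/5}$ in the normal-half-normal model and $n^{-2/7}$ in the normal-exponential model.

To our knowledge, no minimax theory was available for (1.1). Parmeter, Prokhorov and Zelenyuk (2025) derive Neyman orthogonal moments for frontiers with many regressors. Slow rates near zero inefficiency are known in parametric models (Lee, 1993; Hallin and Ley, 2014; Zhang, 2026).

Our tools come from several sources.

* The use of several resolutions to estimate cubic functionals is due to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).
* For $d=0$, the exponent in $\delta_n^+$ has the form found for treatment effects by Kennedy et al. (2024).
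* Higher-order orthogonalization by projection is due to Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Mackey et al. (2018) and Jin et al. (2025) found that, in the partially linear model, higher-order orthogonality depends on the error law.
* Our lower bounds follow the mixture and moment matching strategy of Robins et al. (2009) and Shen et al. (2020). One of them uses the fact that symmetric noise has a real characteristic function, as do Delaigle and Hall (2016) and Florens et al. (2020).

Section 2 treats symmetric noise, Section 3 normal noise, and Section 4 vanishing inefficiency. Section 5 concludes. The theorems are proved in Appendix A.

## 2 Estimation of the Frontier from Three Moments

### 2.1 A cubic equation for the frontier

As in SVZ, let $r_1=m-\mu$ be the average production function, and $r_3=-c_3\mu^3$ the third conditional central moment of $Y$. MOLS uses the formula $m=r_1+(-r_3/c_3)^{1/3}$ at each point. We remove the cube root, so that the relation can be averaged over $w$ before it is solved. With $f_j(w)=f(w)E(Y^j|W=w)$, we have for any real $t$

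$$(tf_0-f_1)^3+\frac{f_0^2f_3-3f_0f_1f_2+2f_1^3}{c_3}=f^3\big\{(\mu+t-m)^3-\mu^3\big\}. \tag{2.1}$$

The right side has the sign of $t-m$. More precisely, for $\Delta\neq0$,

$$\frac{(\mu+\Delta)^3-\mu^3}{\Delta}=3\mu^2+3\mu\Delta+\Delta^2\ge\frac{(\mu+|\Delta|)^2}{10}. \tag{2.2}$$

Define $\delta=\delta_n(a)>0$ as the solution of

$$n\,\delta^{p/\alpha}\tau^2\min\{1,n\tau^{D/(2s)}\}=1,\qquad\tau=\delta(a+\delta)^2, \tag{2.3}$$

and put $h=\delta^{1/\alpha}$. Then $\delta_n(a)\asymp\delta_n^+$ for fixed $a>0$, and $\delta_n(a)\le\delta_n(0)\asymp\delta_n^0$.

Divide the window $x_0+[-h,h]^p$ into a fixed number of equal cubes $A_l$. By Markov's inequality for polynomials, this number can be chosen so that

$$\sup_{\text{window}}|Q|\le2\max_l|Q(x_l)| \tag{2.4}$$

for every polynomial $Q$ of degree less than $\alpha$ and all choices of $x_l\in A_l$. Let $\omega_l(w)=h^{-p}\mathbf 1(x\in A_l,\ z\in[1/4,3/4]^d)$. For a polynomial $P$, let $\Psi_l(P)$ be the integral of $\omega_l$ times (2.1), evaluated at $t=P(x)$.

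### 2.2 The estimator and its rate

Every cubic form is a linear combination of cubes of linear forms. To estimate $\Psi_l(P)$, it therefore suffices to estimate integrals $\int\omega g^3$, where $\omega$ is known, $g=f\,E(\xi|W=\cdot)$, and $\xi$ is a polynomial in $Y$ of degree at most three.

Let $K$ be a bounded, compactly supported kernel on $\mathbb R^D$ that reproduces polynomials of degree less than $s$. Set

$$b_0=n^{-1/D},\qquad b_2=\min\{b_0,\tau^{1/(2s)}\},\qquad b_1=(b_0b_2)^{1/2},$$

and write $K_r=b_r^{-D}K(\cdot/b_r)$ and $g_r=K_r*g$. We replace $g^3$ by

$$T(g)=3g_0(2gg_2-g_2^2)-3g_0^2g+g_0^3+3(g_1-g_0)^2(g-g_1)+(g_1-g_0)^3. \tag{2.5}$$

Each monomial in $T(g)$ can be written as $\tilde g\,g_rg_{r'}$, with $\tilde g\in\{g,g_0,g_1,g_2\}$ and $b_rb_{r'}\ge b_0b_2$. Split the sample into three equal parts, one for each factor. In each factor, replace $g(w)\,dw$ by the average of the point masses $\xi_i\delta_{W_i}$ over its part. This gives an unbiased estimator of $\int\omega T(g)$, and hence an estimator $\widehat\Psi_l(P)$.

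Now consider polynomials $P$ of degree less than $\alpha$ that are bounded by $L+1$ on the window. Let $(\widehat P,\widehat t)$ minimize $t\in[0,1]$ subject to

$$\widehat\Psi_l(P-t)\le0\le\widehat\Psi_l(P+t)\quad\text{for all }l. \tag{2.6}$$

The estimator is $\widehat m=\widehat P(x_0)$, or $0$ if (2.6) has no solution.

**Theorem 2.1.** *Let $a_n\in[0,1]$ be any sequence. Then $\widehat m-m(x_0)=O_p(\delta_n(a_n))$ uniformly on $\mathcal S(a_n)$. Under (1.2), $\delta_n(a_n)$ is the minimax rate on $\mathcal S(a_n)$.*

So for fixed $a>0$ and under (1.2), the regression rate is attainable if and only if $D/(2s)\le2+p/\alpha$. The estimator uses $G$ only through $c_3$, while the lower bound allows full knowledge of $G$. With unknown symmetric noise, three moments thus lose nothing in rate.

## 3 Normal Noise and the Choice of the Inefficiency Distribution

Let $N_v$ be the $N(0,v)$ density and $\varphi(t)=Ee^{-itU_0}$. Under normal noise, the conditional density of $Y$ is

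$$\pi_{m,\mu,v}(y)=EN_v(y-m+\mu U_0),$$

with characteristic function $e^{imt-vt^2/2}\varphi(\mu t)$. What matters is whether, for some integer $k$ and real constants $\gamma_{jl}$,

$$it\,\varphi(t)=\sum_{j+l\le k}\gamma_{jl}\,t^{2j+l}\varphi^{(l)}(t),\qquad t\in\mathbb R. \tag{3.1}$$

Setting $t=0$ gives $\gamma_{00}=0$. By Fourier inversion, (3.1) is equivalent to

$$\partial_m\pi=\mathcal L\pi,\qquad\mathcal L=\sum_{1\le j+l\le k}(-2)^j\gamma_{jl}\,\mu^{2j+l-1}\partial_v^j\partial_\mu^l, \tag{3.2}$$

at one, and then at every, parameter value with $\mu,v>0$.

**Theorem 3.1.** *Fix $a\in(0,1]$.*

*(i) If (3.1) holds for no $k$, the minimax rate on $\mathcal N(a)$ is $\rho_n$.*

*(ii) If (3.1) holds for some $k$, then $n^{-2k/(4+D/s)}$ is a lower rate on $\mathcal N(a)$. If it holds for $k=2$ and (1.2) is satisfied, the minimax rate is $\delta_n^+$.*

Hence the regression rate is attainable for all $s$ and $d$ if and only if $\varphi$ solves no equation (3.1). The usual families fall on opposite sides.

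**Proposition 3.2.** *Every gamma law, including the exponential, satisfies (3.1) with $k=2$. No normal law truncated to $\mathbb R_+$, including the half-normal, satisfies (3.1) for any $k$.*

*Proof.* For the gamma law with shape $\beta$, $\varphi(t)=(1+it/\beta)^{-\beta}$. Differentiation gives

$$it\varphi=-t\varphi'-t^2\varphi/\beta-t^3\varphi'/\beta^2.$$

For the truncated normal, note that solvability of (3.1) is unaffected by scale. So take the density $Ae^{\beta u-u^2/2}$ on $\mathbb R_+$. Its moment generating function satisfies $M'(z)=(\beta+z)M(z)+A$. Equation (3.1) would express $zM$ as a linear combination of the functions $z^{2j+l}M^{(l)}$.

All these functions have the form $PM+Q$ with polynomials $P$ and $Q$. The representation is unique, because $M$ is entire and is not a polynomial. Define the linear functional

$$\ell(PM+Q)=P'(0)-\beta Q'(0)/A.$$

It vanishes at $M$ and at $zM'=(\beta z+z^2)M+Az$. It also vanishes at $z^{2j+l}M^{(l)}$ when $2j+l\ge2$, since $z^2$ then divides both $P$ and $Q$. But $\ell(zM)=1$. ∎

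Both families have $c_3>0$. For the truncated normal, this is the positivity of the second derivative of the inverse Mills ratio (Sampford, 1953).

For the exponential, (3.2) reads

$$\partial_m\pi=-\partial_\mu\pi+2\mu\,\partial_v\pi+2\mu^2\partial_\mu\partial_v\pi.$$

This explains the loss. When neighboring firms are pooled, a shift of the frontier can be imitated by changing the local averages of $\mu$ and $v$ and their local covariance. A covariance created by rapid oscillations can be seen only by comparing very close firms, and such pairs are rare when $D$ is large. The half-normal admits no such identity, of any order.

The estimator for case (i) is as follows. Let $\psi_{\mu,v}$ be the component of $\partial_m\pi_{0,\mu,v}$ that is orthogonal in $L^2(\mathbb R)$ to all $\partial_v^j\partial_\mu^l\pi_{0,\mu,v}$ with $0\le j+l\le k$, divided by its squared norm. Split the sample into $k+1$ equal parts. On the first part, compute crude MOLS estimates $\widehat\mu$ and $\widehat v$, and an estimate $P_0$ of $m(x_0)$. For $j=1,\dots,k$, use a new part to form the responses

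$$P_{j-1}(X_i)+\psi_{\widehat\mu(W_i),\widehat v(W_i)}\big(Y_i-P_{j-1}(X_i)\big). \tag{3.3}$$

Let $P_j$ be their least squares fit by a polynomial in $X_i$ of degree less than $\alpha$, over $|X_i-x_0|_\infty\le\rho_n^{1/\alpha}$. For a large enough fixed $k$, $P_k(x_0)$ attains the rate $\rho_n$.

## 4 Estimation when Inefficiency May Vanish

The application in SVZ has a region where the estimated inefficiency is zero, so it is natural to drop the bound $\mu\ge a>0$. The advantage of the normal-half-normal model then disappears.

**Theorem 4.1.** *For every $G$ as in Section 1 and all $0<s\le\alpha$, the minimax rate on both $\mathcal N(0)$ and $\mathcal S(0)$ is $\delta_n^0$. It is attained by the estimator of Section 2.*

This improves on local MOLS even when all functions are equally smooth. For $d=0$, $\alpha=s=2$ and $D\le24$, the optimal rate is $n^{-2/(12+D)}$. The limit law (2.12) of SVZ gives their estimate of $r_3$ an error of order $(nh^D)^{-1/2}$. Where $\mu=0$, taking its cube root produces an error of order $(nh^D)^{-1/6}$ with nonvanishing probability. Under their bandwidth condition $nh^{D+4}\to0$, this is larger than $n^{-2/(12+3D)}$.

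## 5 Conclusions

Local moment methods are robust because they do not specify the noise. Under (1.2), we have determined when this robustness costs something in rate, for the usual inefficiency families. It costs nothing for gamma inefficiency, or when inefficiency may vanish. For truncated normal inefficiency with mean bounded away from zero, it costs a power of $n$ exactly when $D/(2s)>2+p/\alpha$.

These are statements about rates, with $G$ and the smoothness indices known. We have not studied finite samples, where the variance of (3.3) may be large. For $a>0$, our upper and lower bounds need not match when (1.2) fails, or when the smallest $k$ in (3.1) exceeds two.

## A Appendix: Technical Details

The letter $C$ denotes constants free of $n$, and $n$ is taken large. In the lower bounds, $W$ is uniform and the constants are also free of $L$. Since $G$ has all moments, $(m,\mu,v)\mapsto\pi_{m,\mu,v}$ is infinitely differentiable in $L^1\cap L^\infty$ for $v>0$.

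### A.1 Upper bound in Theorems 2.1 and 4.1

Let $|\omega|\le C\omega_l$, so that $\|\omega\|_1\le C$ and $\|\omega\|_2^2\le Ch^{-p}$. Equation (2.3) says that $n^2h^pb_2^D\tau^2=1$. In particular $b_2\ge b_0^2$.

*Bias.* The first three conditional moments of $Y$ are polynomials in $m,\mu,v$, so $g\in H(s,C)$. Hence $|g-g_r|\le Cb_r^s$ on the support of $\omega$. Expanding (2.5) gives

$$g^3-T(g)=3g_0(g-g_2)^2+3(g-g_1)^2(g_1-g_0)+(g-g_1)^3.$$

This is $O(b_2^{2s}+b_1^{2s}b_0^s)=O(\tau)$, because $b_1^2b_0=b_0^2b_2\le b_2^2$.

*Variance.* The estimator of $\int\omega gg_rg_{r'}$ is a three-sample U-statistic with kernel

$$F=\xi_1\xi_2\xi_3\,\omega(W_1)K_r(W_1-W_2)K_{r'}(W_1-W_3).$$

By the Hoeffding decomposition, its variance is at most $C\sum_In^{-|I|}EF_I^2$. Here $I$ runs over the nonempty subsets of $\{1,2,3\}$, and $F_I$ is the conditional mean of $F$ given the observations in $I$. Since $f$ and $E(\xi^2|W)$ are bounded, Young's and the Cauchy–Schwarz inequalities give

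$$EF_I^2\le C\|\omega\|_2^2\times\begin{cases}1,&|I|=1,\\ b_2^{-D},&|I|=2,\\ (b_rb_{r'})^{-D}\le nb_2^{-D},&|I|=3.\end{cases}$$

For $I=\{2,3\}$, Cauchy–Schwarz is applied with the measure $|K_{r'}(w-W_3)|\,dw$.

If the first factor is also smoothed, the statistic is a $K$-weighted average of statistics of this form with $W_1$ translated. The same bound then follows from Minkowski's inequality. As $nb_2^D\le1$, the variance is in all cases at most $C/(n^2h^pb_2^D)=C\tau^2$.

*Solving (2.6).* The polynomials $P\pm t$ have bounded coefficients in the variable $(x-x_0)/h$. So $\widehat\Psi_l(P\pm t)-\Psi_l(P\pm t)$ is a combination, with bounded coefficients, of finitely many errors of the type just studied. Its supremum over $l,P,t$ is therefore $O_p(\tau)$. Work on the event that this supremum is at most $C_1\tau$.

By (2.2), there is $C_2$ such that $\Psi_l(Q)>C_1\tau$ whenever $Q-m\ge C_2\delta$ on $A_l$, and $\Psi_l(Q)<-C_1\tau$ whenever $Q-m\le-C_2\delta$ on $A_l$. The Taylor polynomial $P^*$ of $m$ at $x_0$ satisfies $|P^*-m|\le C\delta$ on the window. Thus $(P^*,t_0)$ is feasible for $t_0=(C+C_2)\delta$, and $\widehat t\le t_0$.

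Feasibility of $(\widehat P,\widehat t)$ rules out that $\widehat P-m>t_0+C_2\delta$ throughout $A_l$, and likewise that $\widehat P-m<-t_0-C_2\delta$ throughout $A_l$. By continuity, each $A_l$ contains a point where $|\widehat P-m|\le t_0+C_2\delta$. Applying (2.4) to $\widehat P-P^*$ gives $\widehat m-m(x_0)=O(\delta)$. ∎

### A.2 Upper bound in Theorem 3.1(i)

*Pilot estimates.* Average $Y$, $Y^2$ and $Y^3$ over about $n^{1/4}$ equal cubes. The biases are $O(n^{-\min(s,1)/(4D)})$. With probability tending to one, every cube holds at least $n^{3/4}/C$ points. Chebyshev's inequality and a union bound then show that all stochastic errors are at most $n^{-1/8}$, again with probability tending to one.

From the resulting mean $\widehat r_1$ and central moments $\widehat r_2,\widehat r_3$, set $\widehat\mu=(-\widehat r_3/c_3)^{1/3}$, clipped to $[a,L]$, and $\widehat v=\widehat r_2-c_2\widehat\mu^2$, clipped to $[1/L,L]$. Let $P_0$ be the value of $\widehat r_1+\widehat\mu$ at a point $(x_0,z_0)$. Write $E_j$ for the supremum of $|P_j-m|$ on the window.

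There is then a $\beta>0$, free of $k$, such that $\rho_n\le n^{-\beta}$ and, with probability tending to one,

$$E_0+\|\widehat\mu-\mu\|_\infty+\|\widehat v-v\|_\infty\le n^{-\beta}.$$

Take $k\ge1/\beta$.

*The function $\psi$.* The Fourier transform of $\partial_v^j\partial_\mu^l\pi_{0,\mu,v}$ is a nonzero multiple of $e^{-vt^2/2}(\mu t)^{2j+l}\varphi^{(l)}(\mu t)$. So one set of indices $(j,l)$ gives a basis of the span of these derivatives for all $(\mu,v)$. Since (3.1) fails, $\partial_m\pi$ lies outside the span. The Gram matrix of the basis together with $\partial_m\pi$ is thus continuous and invertible on $[a,L]\times[1/L,L]$. It follows that $\psi_{\mu,v}$ is well defined and uniformly bounded.

By construction, $\int\psi\,\partial_m\pi=1$, and $\int\psi\,\partial_v^j\partial_\mu^l\pi=0$ for $j+l\le k$. With $\zeta=|\widehat\mu-\mu|+|\widehat v-v|$, Taylor's formula in $L^1$ gives

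$$\int\psi_{\widehat\mu,\widehat v}\,\pi_{\Delta,\mu,v}=\Delta+O(\Delta^2+|\Delta|\zeta+\zeta^{k+1}).$$

*Iteration.* Condition on the earlier parts and on the $W_i$. The responses (3.3) are then independent, with bounded variances and with means

$$m(X_i)+O(E_{j-1}^2+n^{-\beta}E_{j-1}+n^{-1}).$$

The normalized design matrix of the polynomial fit has eigenvalues bounded away from zero with probability tending to one. The approximation error and the stochastic error of the fit are both of order $\rho_n$. Hence

$$E_j\le C(E_{j-1}^2+n^{-\beta}E_{j-1})+O_p(\rho_n).$$

By induction $E_j=O_p(\rho_n+n^{-\beta(j+1)})$, so $E_k=O_p(\rho_n)$. ∎

### A.3 A two-point lower bound

We use Le Cam's method. If two priors have fixed values of $m(x_0)$, and their mixed sample laws are within total variation $1/2$, then the difference of the two values is a lower rate. In any dimension, $B$ denotes a smooth function with values in $[0,1]$, equal to one when $|\cdot|_\infty\le1/2$ and to zero when $|\cdot|_\infty\ge1$. We write $B_h(x)=B((x-x_0)/h)$.

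**Lemma A.1.** *The solution $\delta$ of $n\delta^{2+p/\alpha}(a_n+\delta)^4=1$ is a lower rate on $\mathcal N(a_n)$.*

*Proof.* Let $\sigma=a_n+\delta$ and $h=\delta^{1/\alpha}$. Compare $m=0$ with $m=\eta\delta B_h$, taking in both cases $\mu=\sigma+m$ and $v=1-c_2(\mu^2-\sigma^2)$. Both models lie in $\mathcal N(a_n)$, with $\mu\le3$ and $v\in[1/2,1]$.

Put $\bar U=U_0-1$. The density of $Y+\sigma$ is $q=EN_v(y+\mu\bar U)$. Its derivative in $\mu$ along this path is

$$\dot q=E\big[\bar UN_v'(y+\mu\bar U)-c_2\mu N_v''(y+\mu\bar U)\big].$$

We claim that $\int\dot q^2/q\le C\mu^4$. Split the expectation according to the event $A=\{|\mu\bar U|\le6\}$.

By Cauchy–Schwarz, the part on $A^c$ contributes at most $CE(1+\bar U^2)\mathbf 1_{A^c}=O(\mu^4)$. The part on $A$ equals

$$N_v'(y)E\bar U\mathbf 1_A+\mu N_v''(y)E(\bar U^2-c_2)\mathbf 1_A+O(\mu^2)\sup_{|r|\le6}|N_v'''(y+r)|.$$

Both truncated moments are $O(\mu^2)$, because the full moments vanish. Also $P(A)\ge P(U_0\le3)\ge2/3$, so $q(y)\ge\frac23\inf_{|r|\le6}N_v(y+r)$. The resulting ratio is integrable, and this part also contributes $O(\mu^4)$.

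Integrating along the path, the squared Hellinger distance between the two laws of $(W,Y)$ is at most $Ch^p\eta^2\delta^2\sigma^4=C\eta^2/n$. Take $\eta$ small. ∎

For fixed $a>0$ the lemma gives the lower rate $\rho_n$, which completes Theorem 3.1(i). It also gives the lower bounds of Theorems 2.1 and 4.1 when the minimum in (2.3) equals one.

### A.4 Oscillating scale functions

For $0<b\le1$, define

$$\Theta(w)=\sum_{l\in\mathbb Z^D}\vartheta_l\,B(w/b-l)\pmod{2\pi},$$

where the $\vartheta_l$ are independent and uniform on $[0,2\pi]^2$. At each $w$ one of the weights equals one, so $\Theta(w)$ is uniform on the torus. It is independent of the values of $\Theta$ at distance greater than $2b$. The $j$th derivatives of $\Theta$ are $O(b^{-j})$.

To check membership in our classes, we use the fact that a function whose $j$th derivatives are $O(b^{s-j})$ for $0\le j\le\lceil s\rceil$ lies in $H(s,C)$. Below, $E_\theta$ denotes the average over the torus.

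Given conditional densities $q_\theta(y|w)$, let $\bar P$ be the law of the sample obtained by drawing $\Theta$ and then using $q_{\Theta(w)}(y|w)$. Let $Q$ be the law of an i.i.d. sample with conditional density $q=E_\theta q_\theta$.

**Lemma A.2.** *Suppose that $q_\theta(\cdot|w)$ is free of $\theta$ when $|x-x_0|_\infty>2h$, and that $nb^D\epsilon^2\le1$. Suppose also that one of the following holds:*

*(a) $\chi^2(q_\theta(\cdot|w),q(\cdot|w))\le C_0\epsilon^2$ for all $\theta$ and $w$;*

*(b) $q_\theta(\cdot|w)=\pi_{m(x),\mu_\theta(w),v_\theta(w)}$, where $v_\theta\in[1/2,2]$, both $\mu_\theta$ and $v_\theta$ vary by at most $4\epsilon$ with $\theta$, and $\epsilon$ is at most a negative power of $n$.*

*Then $TV(\bar P,Q)\le\{\exp(Cn^2h^pb^D\epsilon^4)-1\}^{1/2}+o(1)$.*

*Proof.* (a) Let $\Delta_i=q_{\Theta(W_i)}(Y_i|W_i)/q(Y_i|W_i)-1$. Then

$$\frac{d\bar P}{dQ}=\sum_{I\subset\{1,\dots,n\}}\Delta_I,\qquad\Delta_I=E_\Theta\prod_{i\in I}\Delta_i.$$

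Given the design, the $\Delta_I$ are orthogonal under $Q$. By Jensen's inequality, their second moments are at most $(C_0\epsilon^2)^{|I|}$.

Moreover $\Delta_I=0$ unless every point of $I$ has $|X_i-x_0|_\infty\le2h$ and lies within $2b$ of another point of $I$. A graph without isolated vertices can be partitioned into stars with at least two vertices each. The probability that $j$ given points form such a star is at most $j(4h)^p(4b)^{D(j-1)}$, and disjoint sets of points are independent. Summing over collections of disjoint stars,

$$1+\chi^2(\bar P,Q)\le\exp\Big\{\sum_{j\ge2}\binom nj j(4h)^p(4b)^{D(j-1)}(C_0\epsilon^2)^j\Big\}\le\exp(Cn^2h^pb^D\epsilon^4).$$

(b) Replace $U_0$ by $\min(U_0,1/\epsilon)$. This changes $\bar P$ and $Q$ by at most $nP(U_0>1/\epsilon)=o(1)$ in total variation. Given $U_0$, two values of $\theta$ now yield normal laws whose variances differ by at most $4\epsilon$ and whose means differ by at most $4\min(\epsilon U_0,1)$. Their $\chi^2$ divergence is at most $C\epsilon^2(1+U_0^2)$. Joint convexity of $\chi^2$ then gives (a). ∎

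**Lemma A.3.** *For each $J$ there is a smooth map $\Gamma(\theta,e)\in[-2,2]^2$, defined for $\theta$ in the torus and all small $e=(e_\nu)_{1\le|\nu|\le J}$, such that*

$$E_\theta\Gamma(\theta,e)^\nu=E_\theta\Gamma(\theta,0)^\nu+e_\nu$$

*for every multi-index $\nu$ with $1\le|\nu|\le J$.*

*Proof.* Let $\Gamma^0=(\cos\theta_1,\cos\theta_2)$ and $\Gamma=\Gamma^0+\nabla P(\Gamma^0)$, where $P$ is a polynomial of degree at most $J$ without constant term. For another such polynomial $R$, the derivative of $E_\theta R(\Gamma)$ at $P=0$ in direction $P$ is $E_\theta(\nabla R\cdot\nabla P)(\Gamma^0)$. This form is positive definite, because $\Gamma^0$ has a density. The inverse function theorem applies. ∎

### A.5 Lower bound in Theorem 2.1

By Lemma A.1 we may assume $nb^D<1$, where $b=\tau^{1/(2s)}$. Then $n^2h^pb^D\tau^2=1$. We also have $b\le Ch$. If $\alpha\ge2s$, this follows from $\tau\le4\delta$. If $d=0$, it follows from $nh^D>1>nb^D$.

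For a small constant $\eta$, put

$$\sigma=2(a_n+\delta)\le4,\qquad\lambda=\eta\sqrt\delta\,B_h(x),\qquad u=\lambda^2/\sigma\le1.$$

In this subsection $\theta$ stands for $\theta_1$. We compare

$$H_0:\ m=0,\ \mu=\sigma,\qquad\qquad H_1:\ m=\lambda^2,\ \mu=\sigma(1+u+\lambda\cos\theta).$$

We shall choose the noise laws so that averaging $H_1$ over $\theta$ gives exactly $H_0$.

*Matching the characteristic functions.* With $r=\sigma t$, the ratio of the characteristic functions of $m-\mu U_0$ under the two hypotheses is

$$R=e^{iur}\varphi\big((1+u+\lambda\cos\theta)r\big)/\varphi(r).$$

Regard $r,u,\lambda$ as free variables, with $|r|\le r_0$ small. Then $R$ is smooth, $R=1$ at $u=\lambda=0$, and $R=1-i\lambda r\cos\theta+O(r^2)$. Further, $E_\theta R$ is even in $\lambda$, and $\operatorname{Im}R$ is odd in $r$. Taylor's formula therefore gives smooth functions $S_j$ such that

$$R-1=\lambda rS_1+ur^2S_2,\qquad\operatorname{Im}E_\theta R=r^3(uS_3+\lambda^2S_4),\qquad\operatorname{Im}E_\theta(R\cos\theta)=\lambda rS_5.$$

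Since $S_5=-1/2$ at $r=0$, we can take $r_0$ so that $|S_5|\ge1/4$. Now substitute $r=\sigma t$ and $\sigma u=\lambda^2$, and define

$$\Lambda_1=-\sigma\lambda t^2(S_3+\sigma S_4)/S_5,\qquad\Lambda_0=E_\theta[R(1+\Lambda_1\cos\theta)]-1.$$

The choice of $\Lambda_1$ makes $\operatorname{Im}\Lambda_0=0$. Both functions are thus real, even in $t$, and zero at $t=0$. Put $t_0=r_0/8$. For $|t|\le2t_0$, each of $R-1$, $\Lambda_0$ and $\Lambda_1$ is $\sigma\lambda$ times a fixed smooth function of $(t,\sigma,\lambda,u,\theta)$. Note that $\sigma\lambda\le2\epsilon$, where $\epsilon=\eta\sqrt\tau$.

*The noise laws.* Fix an even density $\varrho(y)\asymp(1+|y|)^{-8}$ whose characteristic function $\widehat\varrho$ vanishes outside $[-t_0,t_0]$. For instance, normalize the sum of $(\sin(\beta y)/(\beta y))^8$ and its translates by $\pm\pi/(2\beta)$, with $\beta=t_0/8$.

We use the following bound. Let a density $q$ have these tails and this spectral support, and let $\Lambda$ be smooth on $[-2t_0,2t_0]$. Then the inverse transform of $\widehat q\Lambda$ is at most $C\|\Lambda\|_{C^8}\,q$ in absolute value. Indeed, after a smooth cut-off, the inverse transform of $\Lambda$ is bounded by $C\|\Lambda\|_{C^8}(1+|y|)^{-8}$, and this order of decay is preserved by convolution.

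It follows that $\widehat\varrho(1+\Lambda_0)$ and $\widehat\varrho(1+\Lambda_1\cos\theta)$ are characteristic functions of symmetric densities within a factor $1+O(\epsilon)$ of $\varrho$. We use them as the noise under $H_0$ and $H_1$ respectively. Their sixth moments are bounded. Their variances equal that of $\varrho$ plus $\sigma\lambda$ times a smooth function of $(\sigma,\lambda,u,\theta)$.

Insert $\theta=\Theta_1(w)$. As $b\le Ch$, these variance perturbations and $\sigma\lambda\cos\theta$ have $j$th derivatives $O(b^{s-j})$. Also $\lambda^2\in H(\alpha,C)$ and $\mu\ge\sigma/2\ge a_n$. Both hypotheses therefore lie in $\mathcal S(a_n)$.

*Distance.* By the definition of $\Lambda_0$, the conditional density $q$ under $H_0$ is the average of the conditional densities $q_\theta$ under $H_1$. Since $EU_0^8<\infty$, we have $q\asymp(1+|y|)^{-8}$. Moreover,

$$\widehat q_\theta=\widehat q\,R\,(1+\Lambda_1\cos\theta)/(1+\Lambda_0),$$

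so the bound above gives $|q_\theta/q-1|\le C\epsilon$. Lemma A.2(a) applies with $n^2h^pb^D\epsilon^4=\eta^4$, and the total variation is below $1/2$ for small $\eta$. The two frontiers differ by $\eta^2\delta$ at $x_0$. ∎

### A.6 Lower bound in Theorem 3.1(ii)

Put $b=\epsilon^{1/s}$ and $h=\max(\epsilon^{k/\alpha},b)$, where $\epsilon$ is defined by $n^2h^pb^D\epsilon^4=\eta$ for a small constant $\eta$. Since $h^p\ge b^D$, we have $nb^D\epsilon^2\le1$. Choose $J$ with $n\epsilon^{J+1}\to0$, and take $\Gamma$ from Lemma A.3.

Introduce coordinates $\zeta\in\mathbb R^2$ by $(\mu,v)=(2,1)+\epsilon\zeta$. In these coordinates, the operator $\mathcal L_\epsilon=\epsilon^k\mathcal L$ has polynomial coefficients that are bounded uniformly in $\epsilon$, and it annihilates constants. Define

$$e_\nu(u)=\sum_{j=1}^J\frac{u^j}{j!}E_\theta(\mathcal L_\epsilon^j\zeta^\nu)(\Gamma(\theta,0)).$$

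There is a constant $u_0>0$ such that $e(u)$ lies in the domain of Lemma A.3 for $0\le u\le u_0$. For every polynomial $F$ of degree at most $J$, we then have

$$E_\theta F(\Gamma(\theta,e(u)))=\sum_{j=0}^J\frac{u^j}{j!}E_\theta(\mathcal L_\epsilon^jF)(\Gamma(\theta,0)). \tag{A.1}$$

With $u=u_0B_h(x)$ and $\theta=\Theta(w)$, compare

$$\begin{aligned}H_0&:\ m=0,&(\mu,v)&=(2,1)+\epsilon B_{2h}(x)\,\Gamma(\theta,e(u)),\\ H_1&:\ m=\epsilon^ku,&(\mu,v)&=(2,1)+\epsilon B_{2h}(x)\,\Gamma(\theta,0).\end{aligned}$$

Both lie in $\mathcal N(a)$, because $\epsilon=b^s$, $b\le h$ and $\epsilon^k\le h^\alpha$. They coincide where $u=0$, and $B_{2h}=1$ wherever $u>0$.

Take the $L^1$-valued function $F(\zeta)=\pi_{0,2+\epsilon\zeta_1,1+\epsilon\zeta_2}$. It differs from its Taylor polynomial of degree $J$ by a function whose derivatives of each fixed order are $O(\epsilon^{J+1})$ on $[-2,2]^2$. So (A.1) holds for this $F$ up to $O(\epsilon^{J+1})$.

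The left side of (A.1) is the averaged density under $H_0$. Since $\partial_m$ commutes with $\mathcal L$, (3.2) gives $\mathcal L^j\pi=\partial_m^j\pi$. The right side is therefore the Taylor polynomial of degree $J$ in $m$ of the averaged density under $H_1$. Hence the two averaged densities differ by $O(\epsilon^{J+1})=o(1/n)$ in $L^1$, uniformly in $w$.

Applying Lemma A.2(b) to each hypothesis shows that the mixed sample laws are within total variation $1/2$ for small $\eta$. Thus $\epsilon^k$ is a lower rate, and it is at least a constant times $n^{-2k/(4+D/s)}$.

Finally let $k=2$. If $\alpha\ge2s$, then $h=\epsilon^{2/\alpha}$ and $\epsilon^2\asymp n^{-2/(2+p/\alpha+D/(2s))}$. If $d=0$ and $\alpha<2s$, then $\delta_n^+\asymp\rho_n$. Together with Lemma A.1, this shows in both cases that $\delta_n^+$ is a lower rate. It is attained by Section A.1. ∎

### A.7 Lower bound in Theorem 4.1

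It suffices to treat $\mathcal N(0)$. Let $\delta=\delta_n(0)$, $h=\delta^{1/\alpha}$ and $b=\delta^{3/(2s)}\le h$. By Lemma A.1 we may assume $nb^D<1$, so that $n^2h^pb^D\delta^6=1$. Put $\kappa=(\eta\delta)^{1/4}$ and $\epsilon=\kappa^6\le b^s$. Choose $J=2J'+1$ with $n\kappa^{3(J+1)}\to0$, and take $\Gamma=\Gamma(\theta,e)$ from Lemma A.3. Consider

$$m=\kappa^4u,\qquad\mu=\kappa^4(1+u)-\epsilon B_{2h}\Gamma_1,\qquad v=1+\epsilon B_{2h}\Gamma_2. \tag{A.2}$$

Under $H_0$ we take $u=0$ and $e=0$. Under $H_1$ we take $u=u_0B_h(x)$ and $e=e(\kappa,u)$, which is constructed below and vanishes at $u=0$. The hypotheses can then differ only where $B_{2h}=1$, so we work there.

*Expansion of the density.* Let $\bar M(z)=\sum_{j\ge0}c_j(-z)^j/j!$, a formal series with no linear term. Define coefficients $\mathcal G_j$ by the formal identity

$$\sum_j\mathcal G_jr^j=E_\theta\Big[\exp(\kappa^3\Gamma_1r+\Gamma_2r^2/2)\,\bar M\big(\kappa(1+u-\kappa^2\Gamma_1)r\big)\Big].$$

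Given $\theta$ and $U_0$, the variable $Y+\kappa^4$ is normal, with mean $\kappa^6\Gamma_1-\mu(U_0-1)$ and variance $1+\kappa^6\Gamma_2$. Expand its density about $N_1$, using $\partial_vN_v=N_v''/2$, and then average. The averaged density of $Y+\kappa^4$ is

$$\sum_{j=0}^J(-\kappa^3)^j\mathcal G_jN_1^{(j)}+O(\kappa^{3(J+1)})\quad\text{in }L^1. \tag{A.3}$$

*Matching the coefficients.* Each $\mathcal G_j$ is a linear combination of moments of $\Gamma$ of degree at most $j$, with coefficients that are polynomials in $(\kappa,u)$. For odd $j$ these coefficients are divisible by $\kappa^3$, because $\bar M$ has no linear term. At $\kappa=0$,

$$\mathcal G_{2j}=\frac{E_\theta\Gamma_2^j}{2^jj!},\qquad\kappa^{-3}\mathcal G_{2j+1}=\frac{E_\theta\Gamma_1\Gamma_2^j}{2^jj!}-\frac{c_3(1+u)^3}{6}\,\frac{E_\theta\Gamma_2^{j-1}}{2^{j-1}(j-1)!},$$

where the last term is absent for $j=0$.

Let $e$ perturb only the $J$ moments $E_\theta\Gamma_2^j$, $1\le j\le J'$, and $E_\theta\Gamma_1\Gamma_2^j$, $0\le j\le J'$. Require that $\mathcal G_1,\dots,\mathcal G_J$ keep their values at $u=0$, $e=0$. After dividing the odd equations by $\kappa^3$, this is a linear system in $e$ with coefficients polynomial in $(\kappa,u)$. At $\kappa=0$ its matrix is triangular with nonzero diagonal. For small $\kappa$ it therefore has a smooth solution $e(\kappa,u)$, with $e(\kappa,0)=0$. A small constant $u_0$ keeps this solution in the domain of Lemma A.3.

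*Conclusion.* With $\theta=\Theta(w)$, both hypotheses in (A.2) lie in $\mathcal N(0)$. Indeed $\mu\ge\kappa^4-2\kappa^6\ge0$, $\kappa^4u\in H(\alpha,C)$, and the oscillating terms have $j$th derivatives $O(b^{s-j})$.

By (A.3), the two averaged densities differ by $o(1/n)$ in $L^1$. Lemma A.2(b) applies to each hypothesis with $n^2h^pb^D\epsilon^4=\eta^6$. For small $\eta$ the mixed sample laws are thus within total variation $1/2$, while the frontiers differ by $u_0\eta\delta$ at $x_0$. ∎
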